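# Markov Chain Monte Carlo confidence intervals without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-b confidence interval for a reversible Markov chain is asymptotically exact when the chain is ergodic and the asymptotic variance is finite and positive. We ask what it guarantees when these conditions are dropped. We show that two runs of length $n$ from a common stationary starting point give disjoint intervals with probability $O(1/t+1/n)$, where $t$ is the critical value. The bound is uniform over all reversible kernels and all measurable functions. It follows that one interval covers a deterministic function of the starting point, except with probability $O(t^{-1/2}+n^{-1/2})$. Both exponents of $t$ are sharp. The results extend to any initial law of finite relative entropy, after a burn-in that does not involve the mixing time. They fail for consistent lag-window estimators, for batch means, and for nonreversible chains. We also find the order of the best accuracy that any procedure with such a guarantee can have.

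**Keywords:** confidence interval; finite-sample bounds; infinite asymptotic variance; lag-window estimators; MCMC; reversible Markov chains

## 1. Introduction

A Monte Carlo error bar is commonly read in two ways. It says how far the output may be from the quantity of interest, and it says how far the output may move if the simulation is repeated. In Markov Chain Monte Carlo (MCMC), both readings are justified by assumptions on how the chain mixes. Flegal and Jones (2010) work under geometric ergodicity. Atchadé (2016) showed that an ergodic reversible chain needs only a finite and positive asymptotic variance $\sigma_P^2(h)$, provided that the error bar is computed by the fixed-b method of Kiefer, Vogelsang and Bunzel (2000). In that method the bandwidth of the lag-window estimator equals the length of the run.

For the first reading, Atchadé's condition is close to the limit of the $\sqrt n$ theory. Brown, Rosenthal and Zhou (2026) prove that, for reversible chains and square-integrable $h$, finiteness of $\sigma_P^2(h)$ is necessary even for tightness at that rate. Moreover, no error bar can account for a mode that the chain has not visited.

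The second reading meets no such obstacle, because a repeated run may well miss the same mode. This raises a question that does not seem to have been considered. *Is the fixed-b interval a valid statement about reproducibility for every reversible chain, whether or not it has mixed?*

We show that it is, at the price of a larger critical value $t$. Start two independent runs from one point drawn from the invariant law $\pi$. By Theorem 2.1, their intervals are disjoint with probability at most $C(1/t+1/n)$, where $C$ depends only on the window. The chain may be reducible, $h$ need not be integrable, and $n$ is arbitrary. The same theorem says that a single interval is a finite-sample confidence interval for a number determined by the starting point. Theorem 2.2 shows that the dependence on $t$ is optimal in both statements, and Theorem 2.4 removes the stationary start. Theorem 2.5 gives explicit targets, including $\pi(h)$ itself for a class of chains with infinite asymptotic variance.

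This property separates the fixed-b lag-window interval from its closest relatives. It fails for every bandwidth $b_n=o(n)$, and it fails for batch means with a fixed number of batches (Proposition 2.6). The critical values that it requires are large, but a polynomial price cannot be avoided. Among all procedures whose probability of disagreement is at most $\alpha$, the best accuracy on Gaussian noise has order $(\alpha n)^{-1/2}$. The convex hull of a few fixed-b intervals attains this order (Theorem 2.7).

The guarantees for MCMC error bars that we know of all restrict the chain. Łatuszyński, Miasojedow and Niemiro (2013) use regeneration and drift conditions, and Rosenthal (2017) uses bounds on the bias and variance. The fixed-b theory for long memory of McElroy and Politis (2013) assumes a functional limit theorem. Pötscher and Preinerstorfer (2018) give conditions under which a lag-window test has controlled size over all stationary covariances. They treat Gaussian or elliptical errors at a given sample size.

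The work closest in spirit is that of Besag and Clifford (1989) and Chikina, Frieze and Pegden (2017), who construct rank tests for reversible chains without mixing. From them we take the device of joining two runs into one stationary path. Bounding a probability by counting the shifts at which an event can occur is also an established idea; see Samorodnitsky and Shen (2013) and Harris (2020). The new ingredient here is a deterministic fact about the fixed-b estimator. In any sequence of numbers, the times at which the intervals of two adjacent blocks are disjoint form short, widely separated clusters.

The results are stated in Section 2 and proved in Section 3. The Appendix records a factorization theorem used in the proofs.

### 1.1. Notation

Let $P$ be a Markov kernel on a countably generated measurable space $(\mathsf X,\mathcal B)$, with invariant probability $\pi$. Let $h:\mathsf X\to\mathbb R$ be measurable. We write $\mathbb P_\nu$ or $\mathbb P_x$ for the law of the chain $\{X_k\}$ with the indicated start, and we set
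$$\mathcal F_k=\sigma(X_0,\dots,X_k),\qquad \hat\pi_n=\frac1n\sum_{k=1}^nh(X_k).$$
The vector $(y_i,\dots,y_j)$ is written $y_{i:j}$. For an interval $I$, the notation $I>c$ means that all its points exceed $c$, and $I<c$ is defined likewise.

## 2. Fixed-b intervals for arbitrary reversible Markov chains

We use windows of the following kind.

**(W)** The function $w$ is continuous, even and positive definite on $\mathbb R$, with $w(0)=1$. It is positive on $(-1,1)$ and zero elsewhere.

The Bartlett window $(1-|u|)_+$ and the Parzen window satisfy (W). For $y\in\mathbb R^n$ with mean $\bar y$, and for $t>0$, put
$$s(y)^2=\frac1{n^2}\sum_{i,j=1}^nw\Big(\frac{i-j}n\Big)(y_i-\bar y)(y_j-\bar y),\qquad I_t(y)=[\bar y-t\,s(y),\ \bar y+t\,s(y)].$$
When $y_k=h(X_k)$, the quantity $ns(y)^2$ is the estimator $\sigma_n^2$ of Atchadé (2016), and $I_t(y)$ is his interval.

Reversing the order of $y$ does not change $I_t(y)$. Since $|w|\le1$, for every $c\in\mathbb R$,
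$$I_t(y)\subset[c-r,\,c+r],\qquad r=\frac{1+2t}n\sum_{k=1}^n|y_k-c|. \tag{1}$$
For the Bartlett window there is the identity (Kiefer and Vogelsang 2002)
$$s(y)^2=\frac2{n^3}\sum_{k=0}^nB_k^2,\qquad B_k=\sum_{i=1}^k(y_i-\bar y). \tag{2}$$

### 2.1. Agreement between two runs

Let $\{X_k\}$ and $\{X_k'\}$ be two runs with $X_0=X_0'$ that are independent given this point. In order to share the starting point equally between them, we record
$$Y_k=\tfrac12\big(h(X_{k-1})+h(X_k)\big),\qquad J=I_t(Y_{1:n}).$$
We define $Y_k'$ and $J'$ in the same way from the second run.

**Theorem 2.1.** *Assume (W). There is a constant $C_w$ such that the following holds for every reversible $P$, every measurable $h$, every $n\ge1$ and every $t>0$. With $\varepsilon=C_w(1/t+1/n)$,*
$$\mathbb P_\pi(J\cap J'=\emptyset)\le\varepsilon. \tag{3}$$
*Furthermore, there is a measurable function $\mu:\mathsf X\to\mathbb R$, depending on $P,h,w,n,t$, such that*
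$$\mathbb P_\pi\big(\mu(X_0)\notin J\big)\le\sqrt{2\varepsilon}. \tag{4}$$
*For the Bartlett window and $t\ge50$, both bounds hold with $\varepsilon=4/t+5/(4n)$.*

*Proof.* See Section 3.2. ∎

**Remark 1.** Averaging consecutive values has no asymptotic effect. For the Bartlett window, a stationary chain and $h\in L^2(\pi)$, formula (2) shows that it moves the endpoints by $O_p(1/n)$. The bound (3) also holds without averaging, by the same proof, if $X_0$ is counted as the first observation of exactly one of the runs. Theorem 2.5 below concerns the unmodified interval.

**Remark 2.** One cannot replace $\mu(X_0)$ by $\pi(h)$ in (4), as any kernel close to the identity shows.

The exponents of $t$ in (3) and (4) cannot be improved for any window in (W).

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. For all $t\ge1$ and $n\ge8t$, there are a finite, irreducible, aperiodic, reversible chain and a function $h$ such that, under (W),*
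$$\mathbb P_\pi(J\cap J'=\emptyset)\ge\frac ct,\qquad \inf_\mu\,\mathbb P_\pi\big(\mu(X_0)\notin J\big)\ge\frac c{\sqrt t}.$$

*Proof.* See Section 3.3. ∎

### 2.2. Adjacent blocks of an arbitrary sequence

Fix $n$ and $t$. Call an integer $m$ a *break* of the real sequence $(y_k)_{k\in\mathbb Z}$ if
$$I_t(y_{m-n+1:m})\cap I_t(y_{m+1:m+n})=\emptyset.$$

**Theorem 2.3.**

(a) *Assume (W). In every real sequence, the proportion of breaks among any $L\ge n$ consecutive integers is at most $C_w(1/t+1/n)$.*

(b) *For the Bartlett window, let $p_n(t)$ be the supremum of $\mathbb P(0\text{ is a break})$ over all strictly stationary sequences. Then $p_n(t)\le4/t+5/(4n)$ for $t\ge50$, and*
$$\lim_{t\to\infty}\ t\,\limsup_{n\to\infty}p_n(t)=2\sqrt2.$$

*Proof.* See Section 3.1. ∎

Comparing the two halves of a series, in the manner of Geweke (1992), therefore gives a test of strict stationarity whose size is controlled with no condition on dependence or moments. We do not know the best constant within the smaller class of reversible chains.

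### 2.3. Nonstationary starts

A draw from $\pi$ is seldom available when the chain mixes slowly. A random burn-in can take its place.

**Theorem 2.4.** *Assume (W), let $P$ be reversible, and let $\nu$ have finite relative entropy $H$ with respect to $\pi$. Let $L\ge n$. Run the chain from $\nu$ up to an independent time $\tau$, uniform on $\{n,\dots,n+L-1\}$. Compute $J$ and $J'$ from two conditionally independent runs started at $X_\tau$. Then, with $\varepsilon=C_w(1/t+1/n)$ and the function $\mu$ of Theorem 2.1,*
$$\mathbb P(J\cap J'=\emptyset)\le\Big(\sqrt\varepsilon+\sqrt{nH/L}\Big)^2,\qquad \mathbb P\big(\mu(X_\tau)\notin J\big)\le\sqrt{2\varepsilon}+\sqrt{2nH/L}.$$

*Proof.* See Section 3.4. ∎

Liu et al. (2024) use the decay of entropy in a similar way, to show that a slowly mixing chain becomes locally stationary.

**Example 1.** Let $\pi\propto e^{-U}$ on $\{-1,1\}^d$, with $|U|\le\kappa d$. Every deterministic start has $H\le(2\kappa+\log2)d$. Hence a burn-in of order $nd$ suffices for any reversible sampler. This includes Glauber dynamics for the Ising model on a bounded-degree graph at any fixed temperature, where the mixing time can be exponential in $d$.

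### 2.4. Explicit targets and infinite asymptotic variance

In this subsection the window is Bartlett's, and $I=I_t(h(X_1),\dots,h(X_n))$ is the unmodified interval. The function $\mu$ above is defined implicitly. With a weaker exponent, it can be replaced by the median output of a shorter run. Let $\operatorname{med}_b(x)$ be the smallest median of $\hat\pi_b$ under $\mathbb P_x$.

For ergodic chains the target need not depend on the start. Write $d_k(x)=\sup_A|P^k(x,A)-\pi(A)|$, and consider the ergodicity assumption of Atchadé (2016).

**(E)** $d_k(x)\to0$ for $\pi$-almost every $x$.

**Theorem 2.5.** *Let $h$ be measurable.*

(a) *If $P$ is reversible, $1\le b\le n/2$ and $\beta=b/n$, then*
$$\mathbb P_\pi\big(\operatorname{med}_b(X_0)\notin I\big)\le9\sqrt{\beta\log(1/\beta)}+\frac{12}{\beta t}.$$

(b) *Assume (E); reversibility is not needed. Let $q>0$ and the real numbers $\theta_b$ satisfy*
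$$\liminf_{b\to\infty}\ \min\big\{\mathbb P_\pi(\hat\pi_b\le\theta_b),\ \mathbb P_\pi(\hat\pi_b\ge\theta_b)\big\}\ge q.$$
*Put $b(n)=\lfloor4n/(t\sqrt q)\rfloor$. Then for every $x$ with $d_k(x)\to0$,*
$$\limsup_{n\to\infty}\mathbb P_x\big(\theta_{b(n)}\notin I\big)\le4\exp\big(-q^{3/2}t/22\big).$$

*Proof.* See Section 3.5. ∎

**Remark 3.** In (b), medians always qualify, with $q=1/2$. Thus for a fixed ergodic chain, the limiting probability that two long runs disagree is exponentially small in $t$, even when they start at different points.

The choice $\theta_b=\pi(h)$ is allowed whenever the probabilities of erring on each side of $\pi(h)$ stay bounded below. For example, if the normalized error converges to a centered stable law of index $\gamma\in(1,2]$, one can take $q=1-1/\gamma$ (Zolotarev 1986). A condition of this type underlies the intervals of Kuchibhotla, Balakrishnan and Wasserman (2024) for independent data.

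### 2.5. Comparison with other procedures

Each of the following changes destroys Theorem 2.1. Here the *worst-case disagreement* is the supremum of $\mathbb P_\pi(J\cap J'=\emptyset)$ over reversible chains and functions $h$.

**Proposition 2.6.** *Fix $t\ge1$.*

(i) *If $w((i-j)/n)$ is replaced by $w((i-j)/b_n)$, with positive integers $b_n=o(n)$, the worst-case disagreement tends to $1$.*

(ii) *Suppose that $s(y)$ is replaced by the empirical standard deviation of $K\ge2$ batch means. For large multiples $n$ of $K$, the worst-case disagreement is bounded below by a positive constant that depends only on $K$.*

(iii) *The window $w(u)=\frac13(2+\cos2\pi u)\mathbf 1_{\{|u|<1\}}$ satisfies the assumptions of Atchadé (2016), but not (W). For large $n$, its worst-case disagreement is bounded below by an absolute positive constant.*

(iv) *Under (W), for every $n\ge8t$, there are a nonreversible chain and a function $h$ with $\mathbb P_\pi(J\cap J'=\emptyset)\ge1/4$.*

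*Proof.* See Section 3.6. ∎

The quadratic and Tukey–Hanning windows do not satisfy (W), and we leave their status open.

Finally we consider all possible procedures. A *rule* is a measurable map from $(h(X_0),\dots,h(X_n))$ to closed intervals. It is *$\alpha$-reproducible* if its worst-case disagreement is at most $\alpha$. It has *accuracy $R$* if, for every $a$, it returns a subset of $(a-R,a+R)$ with probability at least $3/4$ on independent $\mathbf N(a,1)$ data. Let $R_n(\alpha)$ be the infimum of the accuracies of $\alpha$-reproducible rules.

**Theorem 2.7.** *There are absolute constants $c,C>0$ such that, for $2/n\le\alpha\le1/64$,*
$$\frac c{\sqrt{\alpha n}}\le R_n(\alpha)\le\frac C{\sqrt{\alpha n}}.$$
*The upper bound is attained by the convex hull of the Bartlett intervals $I_{50}(Y_{1:n_j})$, where $n_j=\lceil n/10^j\rceil$ and $0\le j\le\lceil\log_{10}(1/\alpha)\rceil$.*

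*Proof.* See Section 3.7. ∎

## 3. Proofs

### 3.1. Proof of Theorem 2.3

Near a break, the sequence acts on test functions almost as a step function does. Three test functions suffice to recover the two levels and the position of the step.

**Lemma 3.1.** *Assume (W). There are complex $C^1$ functions $\varphi_1,\varphi_2,\varphi_3$ with compact support in $(-1,1)$, and a constant $K$, with the following two properties. First, $\big(\int\varphi_i,\ \int_0^\infty\varphi_i,\ \varphi_i(0)\big)$ is the $i$th unit vector. Second, for all $n$, all $y\in\mathbb R^n$ and all $u\in\mathbb R$,*
$$\Big|\frac1n\sum_{k=1}^n(y_k-\bar y)\,\varphi_i(u+k/n)\Big|\le K\,s(y). \tag{5}$$

*Proof.* Let $\mathcal T$ be the vector space of functions in $C_c^1((-1,1))$ that satisfy (5) for some $K$. It suffices to show that the three linear functionals in the statement are linearly independent on $\mathcal T$.

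Let $\psi$ be the function given by Theorem A.1, and put $\eta_k=y_k-\bar y$. For every $u$,
$$s(y)=\|F_u\|_{L^2(\mathbb R)},\qquad F_u(z)=\frac1n\sum_k\eta_k\,\psi(z-u-k/n).$$
For $g\in C_c^\infty((-\frac12,\frac12))$, let $\varphi(v)=\int g(z)\psi(z-v)\,dz$. By the Cauchy–Schwarz inequality, $\varphi\in\mathcal T$ with $K=\|g\|_2$. The three functionals take the values
$$c_0\int g,\qquad\int g\,\Theta,\qquad\int g\,\psi,$$
where $c_0=\int\psi$ and $\Theta(z)=\int_{-\infty}^z\psi$. We have $|c_0|^2=\int w>0$. So the claim holds if $1,\Theta,\psi$ are linearly independent on $(-\frac12,\frac12)$.

Suppose they are dependent. Since $\Theta$ is not constant there, the relation has the form $\Theta'=a+\lambda\Theta$. Hence $\psi(z)=ce^{\lambda z}$ on that interval, with $c\ne0$. Put
$$G(z)=\frac1n\sum_{k\le nz}\eta_ke^{-\lambda k/n}.$$
For almost every $z\in(0,1)$,
$$F_0(z-\tfrac12)=ce^{\lambda(z-1/2)}G(z),\qquad F_0(z+\tfrac12)=ce^{\lambda(z+1/2)}\big(G(1)-G(z)\big).$$
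Thus $\|G\|_{L^2(0,1)}+|G(1)|\le C s(y)$, with $C$ depending only on $\psi$. For any $\varphi$, the sum in (5) equals $\int_{(0,1]}e^{\lambda z}\varphi(u+z)\,dG(z)$. Integration by parts shows that $\mathcal T$ is all of $C_c^1((-1,1))$, and the claim holds again. ∎

**Lemma 3.2.** *Suppose that a sequence has two breaks at distance $\delta n>0$.*

(a) *Under (W), there are constants $\delta_0\in(0,1)$ and $C_0$, depending only on $w$, such that $\delta\le\delta_0$ implies $\delta\le C_0/t$.*

(b) *For the Bartlett window, $\delta<1$ implies $\delta(1-\delta)^{3/2}<2\sqrt2/t$.*

*Proof.* Place the breaks at $0$ and $d=\delta n$, and note that $1/n\le\delta$. Let $a$ and $a+\Delta$ be the means of the blocks to the left and right of $0$, and let $s_-,s_+$ be their values of $s$. Use primes for the break at $d$. By the definition of a break,
$$s_-+s_+<|\Delta|/t,\qquad s_-'+s_+'<|\Delta'|/t. \tag{6}$$
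Set $D=|\Delta|+|\Delta'|$, which is positive.

(a) Choose $\delta_0$ so that the $\varphi_i$ vanish outside $(-1+\delta_0,1)$. Each pair of blocks then contains every $k$ with $\varphi_i(k/n)\ne0$. By (5) and (6),
$$\Big|\frac1n\sum_k\big(y_k-a-\Delta\mathbf 1_{\{k>0\}}\big)\varphi_i(k/n)\Big|\le\frac{K|\Delta|}t.$$
The same holds with $a'$, $\Delta'$ and $\mathbf 1_{\{k>d\}}$. Subtracting gives $|Mv|_\infty\le KD/t$, where $v=(a-a',\ \Delta-\Delta',\ \delta\Delta')$ and the $i$th row of $M$ is
$$\Big(\frac1n\sum_k\varphi_i(k/n),\quad\frac1n\sum_{k>0}\varphi_i(k/n),\quad\frac1d\sum_{k=1}^d\varphi_i(k/n)\Big).$$
The matrix $M$ differs from the identity by $O(\delta)$. After decreasing $\delta_0$, we obtain $|v|_\infty\le2KD/t$. Therefore
$$\delta D\le|\Delta-\Delta'|+2\delta|\Delta'|\le6KD/t.$$

(b) Choose $f:\mathbb Z\to\mathbb R$ with $f(k)-f(k-1)=y_k/n$. Let $\lambda_-$ and $\lambda_+$ be the affine functions that interpolate $f$ at $\{-n,0\}$ and at $\{0,n\}$. Define $\lambda_\pm'$ in the same way around $d$, and put $g_\pm=\lambda_\pm-\lambda_\pm'$. Then
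$$(g_+-g_-)(k)=\frac{\Delta k}n-\frac{\Delta'(k-d)}n.$$
Evaluating at $0$ and at $d$ gives
$$\delta D\le\sum_\pm\big(|g_\pm(0)|+|g_\pm(d)|\big). \tag{7}$$

Write $\|g_-\|^2=n^{-1}\sum_{k=d-n}^0g_-(k)^2$ and $\|g_+\|^2=n^{-1}\sum_{k=d}^ng_+(k)^2$. By (2), the triangle inequality and (6),
$$\|g_-\|+\|g_+\|\le\frac{s_-+s_-'+s_++s_+'}{\sqrt2}<\frac D{\sqrt2\,t}. \tag{8}$$

Let $g$ be either function, and let $k_0$ be the midpoint of its range of summation, so that $|k_0-d/2|=n/2$. Write $g(k)=p+r(k-k_0)/n$. The range has $N=n-d+1$ points, so
$$\|g\|^2=\frac Nn\Big(p^2+\frac{N^2-1}{12n^2}r^2\Big)\ge(1-\delta)^3\Big(p^2+\frac{r^2}{12}\Big).$$
On the other hand,
$$|g(0)|+|g(d)|=\max\{2|g(d/2)|,\ \delta|r|\}\le2|p|+|r|\le4\sqrt{p^2+r^2/12}.$$
With (7) and (8), this yields $\delta D<4(1-\delta)^{-3/2}D/(\sqrt2\,t)$. ∎

*Proof of Theorem 2.3(a).* By Lemma 3.2(a), a set of diameter at most $\delta_0n$ contains at most $C_0n/t+1$ breaks. Any $L\ge n$ consecutive integers can be covered by at most $2L/(\delta_0n)$ such sets. ∎

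*Proof of Theorem 2.3(b).* The function $\delta(1-\delta)^{3/2}$ is unimodal on $[0,1]$, and it exceeds $0.06$ at both $0.07$ and $0.8$. If $t\ge50$, then $2\sqrt2/t<0.06$. So for two breaks at distance $\delta n$, Lemma 3.2(b) gives
$$\delta\le0.8\quad\Longrightarrow\quad\delta<0.07. \tag{9}$$
In that case $\delta<2\sqrt2\,(0.93)^{-3/2}/t<3.2/t$. Counting the breaks in $\{0,\dots,\lfloor0.8n\rfloor\}$ and using stationarity, we get
$$p_n(t)\le\frac{3.2n/t+1}{0.8n}=\frac4t+\frac5{4n}.$$

Similarly, for fixed $\delta_1<1$ and $t\to\infty$, the condition $\delta\le\delta_1$ forces $\delta\le(2\sqrt2+o(1))/t$. Hence $t\limsup_np_n(t)\le(2\sqrt2+o(1))/\delta_1$. Letting $\delta_1\uparrow1$ gives the upper bound for the limit.

For the lower bound, fix $0<c<\sqrt2$, and take first $t$ and then $n$ large. Put $M=\lfloor cn/t\rfloor$ and $\ell=n+2M+1$. Start from the triangular wave defined by
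$$S_k=|k|/2\quad(|k|\le\ell),\qquad S_{k+\ell}=\ell/2-S_k.$$
The integers $m$ and $m\pm n$, for $|m|\le M$, are distinct modulo $\ell$. We may therefore redefine
$$S_m=0,\qquad S_{m\pm n}=\frac n2\pm\frac{3m}4\qquad(|m|\le M),$$
and extend these changes so that $S_{k+\ell}=\ell/2-S_k$ still holds. In each period, $O(M)$ values change, each by $O(M)$. Let $y_k=S_k-S_{k-1}$.

Fix $|m|\le M$. The two blocks adjacent to $m$ have means $\pm\frac12+\frac{3m}{4n}$, which differ by $1$. For $0\le k\le n$, the difference between $S_{m\pm k}$ and the chord of its block is
$$\pm\frac m2\Big(1-\frac{3k}{2n}\Big),$$
apart from errors of size $O(M)$ at $O(M)$ values of $k$. Since $\int_0^1(1-3u/2)^2du=1/4$, formula (2) gives
$$s_-+s_+=\frac{|m|}{\sqrt2\,n}+O\big((M/n)^{3/2}\big)\le\frac c{\sqrt2\,t}+O(t^{-3/2})<\frac1t.$$
So $m$ is a break. Because $y_{k+\ell}=-y_k$, the set of breaks has period $\ell$.

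Shift $y$ by a uniform random integer modulo $2\ell$. The result is stationary, and $0$ is a break with probability at least $(2M+1)/\ell$. As $n\to\infty$, this tends to $2c/(t+2c)$. Let $t\to\infty$, and then $c\uparrow\sqrt2$. ∎

### 3.2. Proof of Theorem 2.1

Set $X_{-k}=X_k'$. By reversibility, $(X_k)_{k\in\mathbb Z}$ is a stationary chain. Hence $(Y_k)_{k\in\mathbb Z}$ is stationary, and $Y_{1-k}=Y_k'$. The event $J\cap J'=\emptyset$ says exactly that $0$ is a break of this sequence. Its probability equals the expected proportion of breaks among $n$ consecutive integers. Theorem 2.3 now gives (3) and its Bartlett version.

To construct $\mu$, fix $x$ and put
$$p(x)=\mathbb P_x(J\cap J'=\emptyset),\quad r=\sqrt{p(x)/2},\quad F(u)=\mathbb P_x(J<u),\quad G(u)=\mathbb P_x(J>u).$$
The function $F$ is nondecreasing and left-continuous, and $G$ is nonincreasing and right-continuous. Since $J$ and $J'$ are independent with the same law under $\mathbb P_x$, we have $F(u)G(u)\le r^2$.

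Define $\mu(x)=\sup\{u:F(u)\le r\}$. This set is bounded above because $r<1$. It is nonempty because it contains every $u$ with $G(u)>r$. The supremum may be taken over rational $u$, so $\mu$ is measurable.

Left-continuity gives $F(\mu(x))\le r$. For $u>\mu(x)$ we have $F(u)>r$, and hence $G(u)\le r$. Right-continuity then gives $G(\mu(x))\le r$. Therefore, for every $x$,
$$\mathbb P_x\big(\mu(x)\notin J\big)\le\sqrt{2p(x)}. \tag{10}$$
Integrating and applying Jensen's inequality proves (4). ∎

### 3.3. Proof of Theorem 2.2

The states are the words $\xi=(\xi_1,\dots,\xi_\ell)$ in the letters $\pm1$, of length $0\le\ell\le2n$. Put
$$\pi(\xi)=\frac{2^{-\ell}}{2n+1},\qquad h(\xi)=\sum_{i=1}^\ell\xi_i\rho^i,\qquad\rho=\frac1{16t},\qquad r=\Big\lfloor\frac n{8t}\Big\rfloor.$$
Note that $r\ge1$ and $n/r\le16t$.

At each step the chain attempts a move with probability $1/r$. An attempt deletes the last letter with probability $1/2$, and appends each of the two letters with probability $1/4$. An impossible move leaves the word unchanged. This chain is irreducible, aperiodic and reversible with respect to $\pi$.

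Let the initial word $x$ have length $\ell\le n$. Such words have total mass at least $1/2$. Let $E_\pm$ be the event that the first attempt occurs by time $r$ and appends $\pm1$, and that the chain does not return to $x$ by time $n$.

After the first attempt, and until a return to $x$, the length performs a simple random walk at the times of the attempts. It cannot be blocked at length $2n$ by time $n$. A simple random walk stays at or above its starting point for $N$ steps with probability
$$2^{-N}\binom N{\lfloor N/2\rfloor}\ge\frac1{2\sqrt{N+1}}.$$
The number of further attempts has mean at most $16t$. By Jensen's inequality,
$$\mathbb P_x(E_\pm)\ge\frac{1-e^{-1}}{8\sqrt{16t+1}}.$$

Put $z_k=(Y_k-h(x))/\rho^{\ell+1}$. On $E_+$ we have $|z_k-1|\le1$ for $k\le r$, and $|z_k-1|\le2\rho$ for $k>r$. So $n^{-1}\sum_k|z_k-1|\le1/(4t)$, and (1) gives $I_t(z)\subset[1/4,7/4]$. Thus $J>h(x)$ on $E_+$. By symmetry, $J<h(x)$ on $E_-$.

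It follows that $\mathbb P_x(J\cap J'=\emptyset)\ge2\,\mathbb P_x(E_+)\mathbb P_x(E_-)$. Also, whatever the value of $\mu(x)$, the interval misses it on all of $E_+$ or on all of $E_-$. Both claims follow. ∎

### 3.4. Proof of Theorem 2.4

Let $f_m$ be the density of $\nu P^m$ with respect to $\pi$, and let $H_m=\pi(f_m\log f_m)$. Then $0\le H_m\le H$.

For $m\ge n$, we compare two laws on paths $(z_{-n},\dots,z_n)$ through their densities with respect to the stationary path law. The segment $X_{m-n:m+n}$ has density $f_{m-n}(z_{-n})$. By reversibility, two runs from $X_m$ joined back to back have density $f_m(z_0)$. The relative entropy of the first law with respect to the second is therefore
$$\mathbb E_\nu\log f_{m-n}(X_{m-n})-\mathbb E_\nu\log f_m(X_m)=H_{m-n}-H_m.$$

Let $q_m$ and $p_m$ be the probabilities of a break at the midpoint under the first and second law. For any two densities, $\int(\sqrt f-\sqrt g)^2$ is at most their relative entropy. Hence
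$$(\sqrt{p_m}-\sqrt{q_m})^2\le H_{m-n}-H_m.$$
Summed over $n\le m<n+L$, the right side telescopes to at most $nH$. Theorem 2.3(a), applied to each path, gives $\sum_mq_m\le\varepsilon L$. Minkowski's inequality proves the first bound. The second follows from (10) and Jensen's inequality. ∎

### 3.5. Proof of Theorem 2.5

For $0\le j\le n-b$, let $A_j=b^{-1}\sum_{k=j+1}^{j+b}h(X_k)$.

**Lemma 3.3.** *Let $c$ be $\mathcal F_0$-measurable, and let $g\ge0$ be an integer. Put $p_j=\mathbb P(A_j\le c\mid\mathcal F_{j-g})$ for $g\le j\le n-b$. Then, for any initial law and any $R>0$,*
$$\mathbb P\Big(I>c,\ \sum_jp_j\ge R\Big)\le\exp\Big(\frac{2n^3/(bt)^2-R/2}{b+g}\Big).$$

*Proof.* We have $A_j-\hat\pi_n=(B_{j+b}-B_j)/b$. By (2),
$$\sum_j(A_j-\hat\pi_n)^2\le\frac{2n^3s^2}{b^2}.$$
So at most $2n^3/(bt)^2$ of the $A_j$ lie outside $I$. With $Z_j=\mathbf 1_{\{A_j\le c\}}$, the event $I>c$ therefore implies $\sum_jZ_j\le2n^3/(bt)^2$.

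The variable $Z_j$ is $\mathcal F_{j+b}$-measurable, and
$$\mathbb E(e^{-Z_j}\mid\mathcal F_{j-g})=1-(1-e^{-1})p_j\le e^{-p_j/2}.$$
By successive conditioning, the product of the factors $e^{p_j/2-Z_j}$ over one residue class modulo $b+g$ has mean at most $1$. Hölder's inequality over the classes gives
$$\mathbb E\exp\Big(\frac1{b+g}\sum_j\big(p_j/2-Z_j\big)\Big)\le1.$$
Markov's inequality completes the proof. ∎

In both parts below we bound the probability that $I$ lies above the target. The other side is symmetric.

*Proof of (a).* Write $f=\operatorname{med}_b$ and $k=n-b$, and let
$$N=\#\{0\le j\le k:\ f(X_j)\le f(X_0)\}.$$
We use the inequality of Chikina, Frieze and Pegden (2017),
$$\mathbb P_\pi(N<R)^2\le\frac{2R}{k+1}. \tag{11}$$

For completeness, here is a proof on a general state space. In the two-sided stationary chain, call a time $m$ *low* if each of $[m-k,m]$ and $[m,m+k]$ contains fewer than $R$ indices $j$ with $f(X_j)\le f(X_m)$. By reversibility and Jensen's inequality, the left side of (11) is at most $\mathbb P(0\text{ is low})$. Among $k+1$ consecutive times, fewer than $2R$ are low, as one sees by considering the low time with the largest value of $f$. Stationarity gives (11).

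Now apply Lemma 3.3 with $g=0$ and $c=f(X_0)$. By the definition of a median, $\sum_jp_j\ge N/2$. Take
$$R_0=\frac{8n}{(\beta t)^2}+2b\log(1/\beta).$$
The lemma gives $\mathbb P_\pi(I>c,\ N\ge R_0)\le\sqrt\beta$. Since $k+1\ge n/2$, (11) gives $\mathbb P_\pi(N<R_0)\le2\sqrt{R_0/n}$. The two sides together contribute at most
$$2\sqrt\beta+\frac{4\sqrt8}{\beta t}+4\sqrt{2\beta\log(1/\beta)}.$$
As $\log(1/\beta)\ge\log2$, this is at most the stated bound. ∎

*Proof of (b).* Put $\beta=4/(t\sqrt q)$. The bound is trivial unless $\beta<1/2$. Apply Lemma 3.3 with $b=g=b(n)$ and $c=\theta_b$. Then
$$p_j\ge\mathbb P_\pi(\hat\pi_b\le\theta_b)-d_b(X_{j-b}).$$
We have $\mathbb E_xd_b(X_i)\le\pi(d_b)+d_i(x)$, and $\pi(d_b)\to0$ by (E). Therefore
$$\frac1n\sum_jp_j\ge q(1-2\beta)-o_p(1).$$
It follows that
$$\limsup_n\mathbb P_x(I>\theta_b)\le\exp\Big(\frac1{\beta^3t^2}-\frac q{4\beta}+\frac q2\Big)=\exp\Big(-\frac3{64}q^{3/2}t+\frac q2\Big).$$
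Doubling this bound proves the claim. ∎

### 3.6. Proof of Proposition 2.6

(i) Take the Gaussian autoregression with coefficient $1-1/n$ and $\pi=\mathbf N(0,1)$, and let $h(x)=x$. The modified value of $s^2$ is at most $2b_nn^{-2}\sum_kY_k^2$, which tends to $0$ in mean. The difference of the two centers is Gaussian. Its variance tends to that of $\int_0^1(U_u-U_u')\,du$, where $U$ and $U'$ are conditionally independent Ornstein–Uhlenbeck paths with a common start. This limit is positive.

(ii) Take independent Bernoulli variables with mean $1/n$. With probability bounded below in terms of $K$, the following occurs: $X_0=0$, the first run has exactly one success in each batch and none at a batch boundary, and the second run has no success. The two intervals are then distinct points.

(iii) Take the birth-and-death chain on $\{0,1,2\}$ with
$$P(0,1)=1-P(0,0)=\frac1n,\qquad P(1,0)=P(1,2)=\frac12,\qquad P(2,1)=1.$$
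Let $h(0)=0$, $h(1)=1$ and $h(2)=-2\cos(2\pi/n)$. With probability bounded below, one run stays at $0$ and the other makes the single excursion $0,1,2,1,0$. For this window,
$$s(y)^2=\frac1{3n^2}\Big|\sum_ky_ke^{2\pi ik/n}\Big|^2,$$
which vanishes for both runs. The centers are $0$ and $(2-2\cos(2\pi/n))/n\ne0$.

(iv) Use the states, the law $\pi$ and the function $h$ of Section 3.3. At each step append a uniform letter, except that a word of length $2n$ is replaced by the empty word. This kernel preserves $\pi$. With probability at least $1/4$, the initial word $x$ has length at most $n$ and the two runs append different first letters. By the calculation in Section 3.3, their intervals then lie on opposite sides of $h(x)$. ∎

### 3.7. Proof of Theorem 2.7

*Upper bound.* Let $k=\lceil\log_{10}(1/\alpha)\rceil$, so that $\alpha n/10<n_k\le\alpha n+1$. Join the two runs as in Section 3.2. If the two hulls are disjoint, then $0$ is a break for each of the block lengths $n_0,\dots,n_k$.

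Consider two times with this property at distance at most $0.8n$. Since $0.07n_j\le0.8n_{j+1}$, repeated use of (9) shows that their distance is less than $0.07n_k$. By stationarity, the probability of disagreement is at most
$$\frac{0.07n_k+1}{0.8n}\le\frac{0.07\alpha n+1.07}{0.8n}\le\alpha.$$

On independent $\mathbf N(a,1)$ data, the covariance matrix of $Y_{1:n}$ is at most the identity. Hence the $j$th interval lies within a distance of $a$ whose mean is at most $51/\sqrt{n_j}$. The sum of these means is $O(1/\sqrt{\alpha n})$, and Markov's inequality gives the stated accuracy.

*Lower bound.* Consider an $\alpha$-reproducible rule with accuracy $R$. Let $U_k\in\{-R,R\}$ change sign with probability $1/n$ at each step, and let $\zeta_k$ be independent standard Gaussian variables. The chain $X_k=(U_k,\zeta_k)$ is reversible. Take $h(X_k)=U_k+\zeta_k$ and $r=\lceil64\alpha n\rceil\le n$.

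Consider the event that the first run changes sign exactly once, by time $r$, and the second never does. Its probability is
$$\frac rn\Big(1-\frac1n\Big)^{2n-1}\ge\frac r{16n}\ge4\alpha.$$
Condition on sign paths in this event. The data of the second run are independent $\mathbf N(U_0,1)$ variables. The data of the first run differ from independent $\mathbf N(-U_0,1)$ variables by a mean vector of norm at most $2R\sqrt r$. Such a shift changes the probability of any event by at most $R\sqrt r$.

By a union bound, the two intervals lie on opposite sides of $0$ with conditional probability at least $1/2-R\sqrt r$. Thus $\alpha\ge4\alpha(1/2-R\sqrt r)$, which gives
$$R\ge\frac1{4\sqrt r}\ge\frac1{4\sqrt{65\alpha n}}.\qquad∎$$

## Appendix: The Boas–Kac theorem

**Theorem A.1** (Boas and Kac 1945). *Let $w:\mathbb R\to\mathbb R$ be continuous, even and positive definite, and suppose that it vanishes outside $[-1,1]$. Then there is a possibly complex function $\psi\in L^2(\mathbb R)$, vanishing outside $[-\frac12,\frac12]$, such that*
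$$w(u-v)=\int\psi(z-u)\,\overline{\psi(z-v)}\,dz\qquad\text{for all }u,v\in\mathbb R.$$
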